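# The Cost of Preserving AUC in Online Recalibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online recalibrator turns an oracle's predictions into calibrated ones while nearly preserving a proper score. We ask whether it can also preserve the area under the ROC curve (AUC), as offline recalibration does. For unrestricted oracles it cannot. For an oracle with $N\ge 4T$ possible values over $T$ rounds, we prove matching lower and upper bounds, and the resulting tradeoff has a jump. At calibration error $C(\log N/T)^{1/3}$, the optimal recalibrator misranks $\Theta(\log^2N)$ more pairs than the oracle. If the calibration error must be smaller by a constant factor, every recalibrator can be forced to misrank $\Omega(T^{4/3}\log^{2/3}N)$ more pairs.

## 1 Introduction

Kuleshov and Ermon (2017) asked how to calibrate a black-box online predictor without sacrificing its accuracy. Okoroafor, Kleinberg and Sun (2024) obtained calibration error $O(T^{2x-1})$ and average regret $O(T^{-x})$ for each $x\in[\frac13,\frac25]$, under any Lipschitz strictly proper scoring rule. Hu, Tian and Yang (2026) improved the regret to $O(T^{-2/3})$ at calibration error $O(T^{-1/3})$ and proved a matching lower bound.

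These guarantees protect the oracle's score. We determine how far they can be strengthened to protect its ranking of the examples.

### 1.1 Motivation

**Ranking as domain knowledge.** A miscalibrated model is often useful because it puts positive examples above negative ones, which is what AUC measures. Platt scaling with an increasing link leaves AUC unchanged. Isotonic regression replaces the in-sample ROC curve by its convex hull (Fawcett and Niculescu-Mizil, 2007). Okoroafor et al. propose their algorithm for the adversarial setting, where those two methods fail. It is natural to want the same protection there.

**Limitations of scoring rules.** A Lipschitz score barely changes when nearby predictions are merged, whereas AUC can depend on arbitrarily small differences. Calibration requires merging, because a forecast value must be repeated before its errors can cancel.

### 1.2 Problem formulation

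Fix a known set $Q\subset[0,1]$ of $N$ values, such as the numbers representable at a given precision. Each of $T$ rounds has three steps.

1. The adversary chooses $q_t\in Q$ and $y_t\in\{0,1\}$, and reveals $q_t$.
2. The forecaster announces a possibly random $p_t\in[0,1]$.
3. The label $y_t$ is revealed.

As in the papers above, the adversary knows the algorithm and the history, but not the current coin tosses.

Let $h(x,x')=\mathbf 1[x>x']+\frac12\mathbf 1[x=x']$. A score sequence $x=(x_t)$ misranks
$$D(x)=\sum_{s,t}(1-y_s)\,y_t\,h(x_s,x_t)$$
pairs. With $n_0$ negative and $n_1$ positive labels, its AUC is $1-D(x)/(n_0n_1)$. We track three quantities.

- The *calibration error* is $K_T/T$, where $K_t=\sum_x\big|\sum_{s\le t}(y_s-x)\mathbf 1[p_s=x]\big|$.
- The *rank regret* is $(D(p)-D(q))/T^2$. It equals the loss in AUC times $n_0n_1/T^2$.
- The *average regret* for a scoring rule $S$ is $\frac1T\sum_t(S(p_t,y_t)-S(q_t,y_t))$.

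Let $\delta^*(\varepsilon)$ be the infimum of those $\delta$ for which some forecaster, against every adversary, has calibration error at most $\varepsilon$ and rank regret at most $\delta$ with probability at least $0.9$. We require both on the same run. In expectation, a rare uncalibrated run with AUC 1 could hide losses on all other runs.

### 1.3 Our results

Write $b=\ln N$ and $\beta=b/T$. For absolute constants $c,C$, suppose that $4T\le N\le e^{cT}$ and $CT^{-1/3}\le\varepsilon\le\frac1{10}$. We prove the following.

| Calibration error | Optimal rank regret $\delta^*(\varepsilon)$ |
|---|---|
| $\varepsilon\le c\beta^{1/3}$ | $\Theta(\min\{\sqrt\beta,\ \beta/\varepsilon\})$ |
| $\varepsilon\ge C\beta^{1/3}$ | $\Theta(\beta^2)$ |

A constant-factor change in $\varepsilon$ therefore moves the rank regret from order $\beta^{2/3}$ to order $\beta^2$. The lower bounds assume nothing about the forecaster's score. The upper bounds also give average regret $O(\varepsilon^2)$ for any given Lipschitz proper scoring rule.

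When $N$ is polynomial in $T$, every point with $x>\frac13$ on the tradeoff of Okoroafor et al. can be attained with only $O(\log^2T)$ extra misranked pairs. The endpoint $x=\frac13$ costs $\Theta(T^{4/3}\log T)$ pairs.

The jump arises because both players can sort label noise by binary search. Suppose the conditional means are spread over $m$ values. The oracle's $b$ digits earn it rank accuracy about $\sqrt{\beta/m}$ beyond that of the true means. The forecaster's calibration budget earns it about $\varepsilon/m$. The oracle wins once $m\gg\varepsilon^2/\beta$. However, the forecaster can afford to treat means within $\varepsilon$ of one another as equal, so only $m\lesssim1/\varepsilon$ helps the oracle. The two conditions are compatible when $\varepsilon^3\ll\beta$.

### 1.4 Comparison to prior work

**Online recalibration.** The lower bound of Hu et al., which builds on Collina et al. (2026), uses a truthful oracle on a grid of Bernoulli means. We use such a grid too. Their argument relies on a proper score to keep forecasts near the oracle. Our forecaster has no such constraint and can outrank the true means, so our adversary must adapt to where it has spent its calibration budget. The device of locking in an intermediate calibration error is from Qiao and Valiant (2021).

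**Sequential AUC.** Byrne (2016, Example 5) observed that a sequential forecaster can attain AUC 1 with no information, by placing each new score between the past negatives and the past positives. We apply this idea to blocks of rounds and measure its cost in calibration. Binary search over blocks of random labels also underlies the lower bound for agnostic online learning of Ben-David, Pál and Shalev-Shwartz (2009).

**Omniprediction.** Okoroafor, Kleinberg and Kim (2025) compete with a finite hypothesis class at the usual square-root rate, for many losses at once. For the $N$ thresholds of the oracle this is the scale $\sqrt\beta$. Their guarantees concern losses summed over rounds and a weaker notion of calibration. To our knowledge, the rates $\beta/\varepsilon$ and $\beta^2$ and the jump between them are new.

**Minimax arguments.** Our upper bounds use the method of Hart's minimax proof of calibration (Hart, 2022). They also split cells once those have enough samples, a standard form of adaptive discretization (see Kleinberg, Slivkins and Upfal, 2008).

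## 2 Background

Except in Section 3.1, we assume that $N\ge4T$, that $T$ exceeds a large absolute constant, and that $\beta$ is below a small absolute constant.

### 2.1 Calibration and Misranked Pairs

Let $K_t(I)$ be the part of the sum defining $K_t$ with $x\in I$. If $|f|\le1$ and $f$ vanishes outside $I$, then
$$\Big|\sum_{s\le t}f(p_s)(y_s-p_s)\Big|\le K_t(I).\tag{1}$$
Since $h(x,x')+h(x',x)=1$, any two score sequences satisfy
$$D(x')-D(x)=\sum_{s<t}(y_s-y_t)\big(h(x_s,x_t)-h(x'_s,x'_t)\big).\tag{2}$$
The summand is symmetric in $s$ and $t$.

### 2.2 Proper Scoring Rules

Extend $S$ affinely in its second argument. It is *proper* if $S(\nu,\nu)\le S(x,\nu)$ for all $x,\nu$. We assume it is $L_S$-Lipschitz in its first argument.

The function $\Delta(x)=S(x,1)-S(x,0)$ is the derivative of the concave function $x\mapsto S(x,x)$. It is nonincreasing and $2L_S$-Lipschitz. Hence $\Gamma(x,\nu):=S(x,\nu)-S(\nu,\nu)=\int_x^\nu(\Delta(x)-\Delta(u))\,du$ satisfies
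$$\frac{(\Delta(x)-\Delta(\nu))^2}{4L_S}\le\Gamma(x,\nu)\le L_S(x-\nu)^2.\tag{3}$$

### 2.3 A Martingale Inequality

**Lemma 1.** *Let $\xi_t$ be $y_t$ minus its conditional mean in some filtration, and let $a_t$ be bounded and predictable. For $\eta>0$, the variable $W=\max_{0\le t\le T}\sum_{s\le t}(a_s\xi_s-\eta a_s^2)$ satisfies $\Pr[W\ge z/\eta]\le e^{-8z}$ for $z>0$, and $\mathbb EW\le1/(8\eta)$.*

*Proof.* By Hoeffding's lemma, $\exp(8\eta\sum_{s\le t}(a_s\xi_s-\eta a_s^2))$ is a supermartingale. Apply Ville's inequality and integrate the tail. ∎

## 3 Lower Bounds via Binary Search

### 3.1 Unrestricted Oracles

We first show why the oracle's precision must enter.

**Proposition 2.** *If $N\ge2^T$, there is an adversary with fair-coin labels such that $D(q)=0$ and, with probability at least $0.99$,*
$$D(p)\ge n_0n_1/2-TK_T-T^{3/2}.$$

So the oracle has AUC 1, while a calibrated forecaster has AUC at most $\frac12+o(1)$.

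*Proof.* Start with $2^T-1$ values of $Q$. The oracle announces the median of the remaining values. It then keeps the smaller values if the label is 1, and the larger ones otherwise. This gives $D(q)=0$.

Put $R(x)=\sum_t(h(x,p_t)-\frac12)$, so $|R|\le T/2$. Comparing $p$ with a constant sequence in (2) and using (1),
$$\frac{n_0n_1}2-D(p)=\sum_s(y_s-\tfrac12)R(p_s)\le\frac T2\Big(K_T+\sum_s|p_s-\tfrac12|\Big).$$
By (1) again, $\sum_s|p_s-\frac12|\le K_T+\sum_s\operatorname{sgn}(p_s-\frac12)(y_s-\frac12)$. By Lemma 1, the last sum is at most $2\sqrt T$ with probability at least $1-e^{-8}$. ∎

### 3.2 Construction

Fix an integer $m\ge1$ with $m^3b\le T$ and $\varepsilon m\le1$. Set
$$v_i=\frac14+\frac{i-1/2}{2m}\quad(1\le i\le m),\qquad\eta=\sqrt{m/T}\le\frac1{8m},\qquad\kappa=40\varepsilon T.$$
In round $t$ the adversary selects an index $i_t$ and draws $y_t$ with mean $\mu_t=v_{i_t}$. Write $\xi_t=y_t-\mu_t$.

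**The oracle.** Let $k=\lfloor b/2\rfloor$ and $\ell=\lfloor T/(2mk)\rfloor$. Give each index its own run of $2^{k+1}-1$ consecutive values of $Q$, with larger indices receiving larger values. This is possible because $m2^{k+1}\le N$.

Divide the rounds of each index into $k$ blocks of length $\ell$, followed by one final block. During a block, the oracle announces the median of that index's remaining values. When the block ends, it keeps the smaller values if the block's sum of $\xi_t$ is nonnegative, and the larger ones otherwise.

**The choice of index.** In round $t$, with sums over $s<t$, define
$$d_s(i,x)=h(p_s,x)-h(\mu_s,v_i),\qquad G_i(x)=\sum_s(y_s-v_i)d_s(i,x)+\eta\Big|\sum_sd_s(i,x)\Big|.$$
The first sum in $G_i(x)$ is the expected number of pairs the forecaster gains over the sequence $\mu$ by predicting $x$ when the mean is $v_i$. The second term pays for fluctuations.

Let $X_t=\sum_{s<t}|p_s-\mu_s|$. Put $\kappa_t=\kappa$ if $X_t\le74T/m$, and $\kappa_t=0$ otherwise. The adversary picks $i_t$ to minimize
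$$\sup_{x\in[0,1]}\big(G_i(x)-\kappa_t|x-v_i|\big).$$

### 3.3 Proof of the Tradeoff

**Theorem 3.** *There is an absolute $c>0$ with the following property. For $0<\varepsilon\le c\beta^{1/3}$ and any forecaster, some adversary ensures with probability at least $0.95$ that the calibration error exceeds $\varepsilon$ or the rank regret is $\Omega(\min\{\sqrt\beta,\beta/\varepsilon\})$.*

The proof uses two lemmas, which are proved in the appendix.

**Lemma 4.** *With probability at least $0.99$, $D(\mu)-D(q)\ge c_0T^2\sqrt{\beta/m}$, for an absolute $c_0>0$.*

**Lemma 5.** *With probability at least $0.98$, the following hold in every round with $K_{t-1}\le2\varepsilon T$.*

*(a) Some $i$ satisfies $G_i(x)\le54/\eta+\kappa(|x-v_i|+1/m)$ for all $x$.*

*(b) If $X_t>74T/m$, some $i$ satisfies $G_i(x)<0$ for all $x$.*

Part (a) holds because the forecaster cannot have much calibration error near every mean at once. Part (b) says that a calibrated forecaster that has strayed far from the means must have misordered them somewhere.

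*Proof of Theorem 3.* Suppose $K_t$ ever exceeds $2\varepsilon T$. Then the biases $\sum_{s\le t}(y_s-x)\mathbf 1[p_s=x]$ of one sign have total magnitude more than $\varepsilon T$. The adversary switches to the constant label 1 if that sign is positive, and to 0 otherwise. Those biases can no longer shrink, so $K_T>\varepsilon T$. It therefore suffices to analyze the construction without this switch, on runs where $K_t\le2\varepsilon T$ throughout.

Let $\rho_t=\sum_{s<t}d_s(i_t,p_t)$. By (2),
$$D(\mu)-D(p)=\sum_t\Big(\sum_{s<t}(y_s-\mu_t)d_s(i_t,p_t)-\xi_t\rho_t\Big).$$
Lemma 1 with $a_t=-\rho_t/T$ gives $-\sum_t\xi_t\rho_t\le\eta\sum_t|\rho_t|+T/\eta$, except with probability $e^{-8}$. Thus
$$D(\mu)-D(p)\le T/\eta+\sum_tG_{i_t}(p_t).$$

Rounds with $X_t>74T/m$ contribute at most zero, by Lemma 5(b). Over the other rounds, $\sum|p_t-\mu_t|\le75T/m$. Lemma 5(a) then yields
$$D(\mu)-D(p)\le55T/\eta+76\kappa T/m.$$
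Now $T/\eta=T^2\sqrt{\beta/m}/\sqrt b$, and $b$ is large. By Lemma 4, the rank regret is at least
$$\frac{c_0}2\sqrt{\beta/m}-3040\,\varepsilon/m.$$
Take $m=\lceil C_1\varepsilon^2/\beta\rceil$, with $C_1$ large enough that the second term is at most half the first. For small $c$ we have $m\le\beta^{-1/3}$, so both conditions on $m$ hold. Finally, $\sqrt{\beta/m}=\Omega(\min\{\sqrt\beta,\beta/\varepsilon\})$. ∎

### 3.4 A Floor at Constant Calibration Error

**Theorem 6.** *For any forecaster, some adversary ensures that $D(q)=0$ and that, with probability at least $0.16$, either $K_T>T/10$ or $D(p)\ge b^2/256$.*

*Proof.* Call a binary string of length less than $T$ *light* if its numbers of zeros and ones satisfy $n_0n_1<b^2/16$. For $n_0,n_1\ge1$, the inequality $\ln(1+x)\le\sqrt x$ gives
$$\binom{n_0+n_1}{n_0}\le\Big(1+\frac{n_1}{n_0}\Big)^{n_0}\Big(1+\frac{n_0}{n_1}\Big)^{n_1}\le e^{2\sqrt{n_0n_1}}.$$
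So there are at most $2T+b^4\sqrt N<N$ light strings. Assign them distinct values of $Q\setminus\{\max Q\}$, ordering strings $w$ by $\sum_j(1-2w_j)2^{-j}$.

While the label history is light, the oracle announces its value. Within this phase, each positive lies above all later rounds and each negative lies below them. Afterwards the adversary plays $q_t=\max Q$ and $y_t=1$. Hence $D(q)=0$.

In the first phase, set $y_t=1$ exactly when the conditional probability of $p_t<\frac12$ is at least $\frac12$. Call a round a *mistake* if $\mathbf 1[p_t\ge\frac12]\ne y_t$. Each round of this phase is a mistake with conditional probability at least $\frac12$.

For each label $y$, start a walk $Z_y$ at zero. In first-phase rounds with that label, it moves by $+3$ on a mistake and by $-1$ otherwise. Only one walk moves in each round, and $\frac12(0.6^3+0.6^{-1})<1$. Therefore
$$(1-0.6^{Z_0+1})(1-0.6^{Z_1+1}),$$
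stopped when either walk reaches $-1$, is a submartingale in $[0,1]$. It starts at $0.16$, so with at least that probability neither walk becomes negative. On this event, at least a quarter of the first-phase rounds of each label are mistakes.

If $n_0n_1$ reaches $b^2/16$, then $D(p)\ge b^2/256$, because every mistaken negative is above every mistaken positive. Otherwise the first phase lasts all $T$ rounds, and the minority label occurs $n<\beta^2T/8$ times. In that case
$$K_T\ge\Big|\sum_t(y_t-p_t)\Big|\ge\frac{T-n}8-n>\frac T{10}.\qquad∎$$

## 4 Rank-Preserving Recalibration via Minimax

### 4.1 Reduction

Our strategies use a finite set of forecasts fixed in advance. Taking the indicator of success as the payoff gives a finite zero-sum game. By the minimax theorem, it suffices to succeed with probability $1-1/T$ against each *known* randomized adversary. We may therefore use $\mu_t=\Pr[y_t=1\mid\text{history},q_t]$.

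**Cells and groups.** The forecaster maintains a partition of $[0,1]$ into intervals, called *cells*, and assigns round $t$ to the cell containing $\mu_t$. Cells come from a fixed family of at most $T$ intervals. Each lies on one side of $\frac12$ and has width $w_J\le3\cdot10^{-6}$. Write $w_t$ for the width of the cell of round $t$. We describe the left side; the right side is its mirror image.

A cell $[0,u]$ is an *end cell*. All left end cells share one *group*, located at $0$. Every other cell $J=[a,a+w_J]$ is *interior* and forms its own group, located at its midpoint. Put $r_J=a/w_J$.

In our families the locations are distinct. Give the groups disjoint intervals in $[0,1]$, called *windows*, each of length at most $1/T$ and containing its group's location.

**Sorting within a group.** A group divides its rounds into blocks and predicts the midpoint of its current window throughout a block. After a *high* block it keeps the lower half of the window, and otherwise the upper half. There are two rules.

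- In end groups, and in interior cells with $r_J<1000$, every round is a block. It is high if its label is 1. No pair inside such a group is misranked.
- In any other cell, let $\omega$ be the location and $H=r_J/1000$. A block ends when its sum $Z=\sum(y_s-\omega)$ first satisfies $|Z|\ge H$. It is high if $Z>0$.

**Thinning the end cells.** In an end cell $[0,u]$, mark each positive round as *kept*. Mark each negative round as kept with probability $\frac{\mu_t(1-u)}{u(1-\mu_t)}$. All interior rounds are kept.

For the analysis, reveal the mark before the label, and let $\nu_t$ be the resulting conditional mean of $y_t$. It equals $\mu_t$ in interior cells. In $[0,u]$ it equals $u$ for a kept round and $0$ for a discarded round.

A discarded round is a negative that $p$ ranks below every positive. Deleting it leaves $D(p)$ unchanged and cannot increase $D(q)$. So it suffices to bound the contributions of kept pairs to $D(p)-D(q)$.

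From now on, sums over rounds range over kept rounds, and $n_J$ counts those of cell $J$. Write $s\prec t$ if the group of $s$ is located below that of $t$.

**Lemma 7.** *With probability at least $1-1/T$, all of the following hold.*

*(a) $K_T=O(\sum_tw_t+\sum_{J:n_J>0}1/w_J+\sqrt{T\ln T})$, and the cumulative regret under $S$ is $O(L_S(\sum_tw_t^2+\ln T))$.*

*(b) For all positive numbers $\eta_t$, pairs from different groups contribute at most*
$$\sum_{s\prec t}(\nu_s-\nu_t+\eta_s+\eta_t)_++4b\sum_t1/\eta_t.$$

*(c) Pairs inside a cell $J$ contribute at most $-g_Jw_Jn_J^2+O(n_J\sqrt{n_Jb}+n_J/w_J)$. Here $g_J=0.49$ for end cells and $g_J=\min\{0.49r_J,30\}$ for interior cells.*

*(d) For end cells $J\subsetneq I$, pairs with one round in each contribute at most zero, and also at most*
$$-0.99w_Jn_In_J+O(n_I\sqrt{n_Jb}+n_J\sqrt{n_Ib}).$$

The proof is in the appendix. The important feature is the negative term in (c): a well-populated cell ranks its own rounds better than the oracle does.

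### 4.2 A Fixed Partition

**Theorem 8.** *There is an absolute $C$ with the following property. For $CT^{-1/3}\le\varepsilon\le1$, some forecaster has calibration error at most $\varepsilon$, average regret $O(L_S\varepsilon^2)$ and rank regret $O(\min\{\sqrt\beta,\beta/\varepsilon\})$, with probability at least $1-1/T$.*

*Proof.* Use $m$ cells of width $w=1/m$, where $m$ is the least even integer above $C'/\varepsilon$ and $C'$ is a large constant. Lemma 7(a) gives the regret bound. It also gives $K_T=O(T/m+m^2+\sqrt{T\ln T})$, which is at most $\varepsilon T$ when $C$ is large relative to $C'$.

Here $s\prec t$ implies $\nu_s\le\nu_t$. Taking $\eta_t=\sqrt\beta$ in (b) and dropping the negative terms in (c) gives $D(p)-D(q)\le O(T^2\sqrt\beta)$.

Alternatively, take $\eta_t=w/10$. Only adjacent cells then contribute to the first sum in (b), which is at most $0.2w\sum_Jn_J^2$. By AM–GM, the error term in (c) is at most $0.2wn_J^2+O(n_Jb/w)$. Since every $g_J\ge0.49$, the total is at most $O(Tb/w)=O(T^2\beta/\varepsilon)$. ∎

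### 4.3 A Refining Partition

With a fixed partition, each cell may lose pairs before it becomes well populated. We now open a cell only after its parent has gained enough to cover this loss.

**Theorem 9.** *Some forecaster has calibration error $O(\beta^{1/3})$, average regret $O(L_S\beta^{2/3})$ and $D(p)\le D(q)+O(b^2)$, with probability at least $1-1/T$.*

**The partition rule.** Let $A$ be a large absolute constant.

1. Start with the end cell $[0,3\cdot10^{-6}]$ and interior cells of width $10^{-6}$. These have depth 0.
2. A cell of depth $d$ has *load* $\Lambda_J=Ab2^d$. It is *full* once $n_Jw_J\ge\Lambda_J$.
3. Replace a full interior cell by its two halves. Replace a full end cell $[0,u]$ by $[0,0.7u]$ and $[0.7u,u]$. The children have depth $d+1$.

*Proof of Theorem 9.* Until $A$ is fixed in Step 3, implicit constants do not depend on it.

*Step 1: geometry.* Let $e_J$ be the right endpoint of a left cell, and define it by reflection for a right cell. Let $\alpha=\ln1.4/\ln(1/0.7)$, which is less than 1. The product $\Lambda_Jw_J$ is unchanged by an interior split. It grows by a factor $1.4$ from one end cell to the next. Hence
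$$\Lambda_Jw_J=\Theta(Ab\,e_J^{-\alpha}).\tag{4}$$

A child is at most $0.7$ times as wide as its parent. So cells with widths in $[x,2x)$ cover almost every point at most twice. By (4), only cells of width $\Omega(T^{-1/2})$ can be created within $T$ rounds. There are $O(\sqrt T)$ such cells, so Lemma 7 applies.

Say that $I$ is *near* $J$ if $w_I\ge w_J$ and the distance between them is at most $w_I$. Then $e_I\ge e_J/3$, so (4) gives $\Lambda_I=O(\Lambda_Jw_J/w_I)$. Each dyadic range of widths contains $O(1)$ cells near $J$. Therefore
$$\sum_{I\text{ near }J}\Lambda_I=O(\Lambda_J).\tag{5}$$
Also, every cell satisfies $n_Jw_J\le(1+1/A)\Lambda_J$.

*Step 2: pairs from different groups.* Use Lemma 7(b) with $\eta_t=w_t/\sqrt A$. First consider $\sum_{s\prec t}(\nu_s-\nu_t)_+$. Only nested cells contribute. Charge each pair to its round in the smaller cell $J$, which is interior.

Up to the factor $1+1/A$, each round of $J$ receives the following charges.

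- An interior ancestor $I$ charges at most $\Lambda_I/2$. Indeed, $J$ lies on one side of the midpoint of $I$, so each pair costs at most $w_I/2$.
- If $J$ has end ancestors, let $\Lambda$ be the load of the last one. Together they charge at most $\Lambda\sum_{j\ge0}2^{-j}(1-0.7^{j+1})=\frac{12}{13}\Lambda$. This is less than half the load of that cell's interior child.

Loads double with depth, so these charges total at most $\Lambda_J/2$.

Adding $\eta_s+\eta_t$ changes a summand only if the wider cell is near the narrower one. Charge the change to the round in the narrower cell $J$. By (5), this costs $O(\Lambda_J/\sqrt A)$ per round. By (4), the term $4b/\eta_t$ obeys the same bound.

*Step 3: parents pay for children.* Put $x_J=n_Jw_J/\Lambda_J$ and $U_J=\Lambda_J^2/w_J$. Then $n_J\Lambda_J=x_JU_J$ and $w_Jn_J^2=x_J^2U_J$.

Apply Lemma 7(c) to every cell. Apply the second bound of (d) to each end cell and its parent, and the bound zero to other pairs of end cells in one group. The parent $I$ of an end cell $J$ is full, so $w_Jn_I\ge0.35\Lambda_J$. By (4), the error terms total $O(A^{-1/2})\sum_Jx_JU_J$.

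Fixing $A$ large enough, we obtain $D(p)-D(q)\le\sum_Jf_J$, where
$$f_J=U_J\cdot\begin{cases}0.51x_J-g_Jx_J^2&\text{for interior cells},\\-0.33x_J-0.49x_J^2&\text{for end cells of positive depth},\\0.01x_J-0.49x_J^2&\text{for end cells of depth }0.\end{cases}$$

Full cells have $x_J\ge1$ and hence $f_J<0$. Every interior cell has $r_J\ge7/3$, so $g_J\ge1.14$, and it satisfies $f_J\le0.51^2U_J/(4g_J)$. Consider a full cell $J$ of positive depth.

- If $J$ is interior, then $f_J\le-0.63U_J$. Each child has $U=8U_J$ and $r\ge14/3$, so $g\ge2.28$. Each child therefore contributes at most $0.23U_J$.
- If $J$ is an end cell, then $f_J\le-0.82U_J$. Its end child contributes at most zero. Its interior child has $U=\frac{40}3U_J$ and contributes at most $0.77U_J$.

In both cases $J$ pays for those of its children that are not full. Only cells of depth 0 or 1 remain unpaid. There are $O(1)$ of them, each contributing at most $O(b^2)$.

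*Step 4: calibration and regret.* For cells with widths in $[x,2x)$, bounded overlap gives $\sum_Jw_Je_J^{-\alpha}\le4\int_0^{1/2}u^{-\alpha}\,du=O(1)$. By (4), these cells hold $O(b/x^3)$ kept rounds in total. Sum over dyadic widths above $\beta^{1/3}$, and bound the number of remaining rounds by $T$. This gives
$$\sum_tw_t=O(T\beta^{1/3}),\qquad\sum_tw_t^2=O(T\beta^{2/3}).$$
A cell $J$ with parent $I$ has $1/w_J=O(\Lambda_I)=O(n_Iw_I)$. So $\sum_{J:n_J>0}1/w_J=O(1+\sum_tw_t)$. Lemma 7(a) completes the proof. ∎

## 5 Convergence Rates

**Theorem 10.** *There are absolute constants $c,C>0$ such that, for $4T\le N\le e^{cT}$ and $CT^{-1/3}\le\varepsilon\le\frac1{10}$,*
$$\delta^*(\varepsilon)=\begin{cases}\Theta(\min\{\sqrt\beta,\beta/\varepsilon\})&\text{if }\varepsilon\le c\beta^{1/3},\\\Theta(\beta^2)&\text{if }\varepsilon\ge C\beta^{1/3}.\end{cases}$$
*Both rates are attainable together with average regret $O(L_S\varepsilon^2)$.*

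*Proof.* Theorems 3 and 8 give the first case. Theorems 6 and 9 give the second. ∎

For $4T\le N\le T^{O(1)}$, the threshold $\beta^{1/3}$ has order $(\log T/T)^{1/3}$. For large $T$, calibration error $O(T^{-1/3})$ lies below it, and $T^{2x-1}$ lies above it for each fixed $x>\frac13$. This gives the two pair counts stated in Section 1.3.

The theorem does not describe the constant-factor window around the threshold. Below $\varepsilon=CT^{-1/3}$ we prove only lower bounds, and Theorems 3 and 6 use adaptive adversaries. The upper bounds are existence results: we make no running-time claim, and the forecasts may use more digits than the oracle's.

## Appendix

### A.1 Proof of Lemma 4

Generate each index's labels from its own independent i.i.d. list. The centered sums $Z_{i,1},\dots,Z_{i,k}$ of the first $k$ blocks are then independent, whether or not those blocks are reached.

Their atoms have probability $O(\ell^{-1/2})$, and $\ell\ge\lfloor\beta^{-2/3}\rfloor$ is large. So for some absolute $c'>0$ we have $\Pr[|Z_{i,j}|\le c'\sqrt\ell]\le e^{-8}$. Except with probability $m2^ke^{-4k}=o(1)$, every $i$ therefore satisfies $\sum_j|Z_{i,j}|\ge c'k\sqrt\ell/2$.

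The sequences $q$ and $\mu$ order rounds of different indices identically. Let $\sigma_{i,j}=1$ if $Z_{i,j}\ge0$, and $-1$ otherwise. By (2),
$$D(\mu)-D(q)=\frac12\sum_t\sum_j\big(|Z_{i_t,j}|-\ell\sigma_{i_t,j}\xi_t\big),$$
where $j$ ranges over blocks of index $i_t$ completed before round $t$.

At least $T-mk\ell\ge T/2$ rounds belong to final blocks. The first terms thus total at least $c'Tk\sqrt\ell/8=\Omega(T^2\sqrt{\beta/m})$.

The coefficient of $\xi_t$ is predictable and at most $T/m$ in magnitude. Divide it by $T$ and apply Lemma 1. Except with probability $e^{-8}$, the second terms subtract at most
$$T\Big(\frac{\eta T}{m^2}+\frac1\eta\Big)\le\frac{2T}\eta=\frac2{\sqrt b}\,T^2\sqrt{\beta/m}.$$
Since $b$ is large, the lemma follows. ∎

### A.2 Proof of Lemma 5

Fix a round $t$ and write $K=K_{t-1}$. Sums over $s$ range over $s<t$, and $n_i$ counts the earlier rounds of index $i$. For $v\in\{v_i-\eta,v_i+\eta\}$, define
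$$F_{i,v}(x)=\sum_s(y_s-v)d_s(i,x),\qquad\text{so that }G_i(x)=\max_vF_{i,v}(x).$$

**Rounding a threshold.** If $z$ lies between $v$ and $x$, inclusive, then
$$F_{i,v}(x)\le F_{i,v}(z)+K([z,x]),\tag{6}$$
where $[z,x]$ is the closed interval with those endpoints. To see this, put $f(p)=h(p,x)-h(p,z)$. This function is supported on $[z,x]$ and satisfies $(p-v)f(p)\le0$. Now write $y_s-v=(y_s-p_s)+(p_s-v)$ and use (1).

**Fixed thresholds.** Let $\mathcal Z=\{v_i\pm\eta:1\le i\le m\}$. For $z\in\mathcal Z$, define
$$P_i(z)=\sum_s|\mu_s-v_i|\,|d_s(i,z)|=-\sum_s(\mu_s-v_i)d_s(i,z).$$
Distinct means differ by at least $1/(2m)$, so $\sum_s|d_s(i,z)|\le n_i+2mP_i(z)$.

Let $W_\lambda(i,z)$ be the variable of Lemma 1 with $a_s=d_s(i,z)$ and parameter $\lambda$. For $\eta\le\lambda\le1/(8m)$,
$$F_{i,v}(z)\le W_\lambda(i,z)+2\lambda\sum_s|d_s(i,z)|-P_i(z)\le W_\lambda(i,z)+2\lambda n_i-\tfrac12P_i(z).\tag{7}$$

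**The good event.** For $(z_1,\dots,z_m)\in\mathcal Z^m$, put $\psi(p)=\frac14+\frac1{2m}\sum_ih(p,z_i)$. We require three inequalities.

- (E1) $\sum_i\sum_{v=v_i\pm\eta}W_\eta(i,v)\le25m/\eta$.
- (E2) $W_{1/(8m)}(i,z)\le8mb$ for all $i$ and all $z\in\mathcal Z$.
- (E3) $\sum_{s<t}\operatorname{sgn}(p_s-\psi(p_s))\,\xi_s\le2T/m$ for all $t$ and all such $\psi$.

By Markov's inequality, (E1) fails with probability at most $0.01$. By Lemma 1, (E2) fails with probability at most $2m^2N^{-8}$. For (E3), use Lemma 1 with parameter $1/m$ and recall that $m^2b\le T/m$. The failure probability is at most $(2m)^mN^{-8m}$. Assume that all three hold and that $K\le2\varepsilon T$.

**Part (a).** Call $i$ *crowded* if $K([v_i-r,v_i+r])>\kappa r$ for some $r\ge1/m$. Take one such interval for each crowded index, and greedily select disjoint intervals in decreasing order of radius.

The selected radii sum to at most $K/\kappa\le1/20$. Every crowded $v_i$ is within $2r$ of the center of some selected interval of radius $r$. That range contains at most $8mr+1\le9mr$ means. So fewer than $m/2$ indices are crowded.

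Since $\sum_i2\eta n_i\le2m/\eta$, (E1) gives an uncrowded $i$ with $W_\eta(i,v)+2\eta n_i\le54/\eta$ for both values of $v$. Apply (6) with $z=v$, and then (7) with $\lambda=\eta$. The interval $[v,x]$ lies within $|x-v_i|+1/m$ of $v_i$, which proves (a).

**Part (b).** Suppose that every $i$ has some $x_i$ and $v$ with $F_{i,v}(x_i)\ge0$. We show that $X_t\le74T/m$.

Among the points of $\mathcal Z$ between $v$ and $x_i$, let $z_i$ be the closest to $x_i$. Let $I(z)$ be the open interval between the two neighbors of $z$ in $\mathcal Z\cup\{\pm\infty\}$. Then $[z_i,x_i]\subset I(z_i)$ and $\sum_zK(I(z))\le2K$. By (6), (7) and (E2),
$$\tfrac12P_i(z_i)\le K(I(z_i))+8mb+\frac{n_i}{4m}.$$
Partition the indices into classes by their value of $z_i$. Let $E$ contain the smallest and largest index of each class. Since $K\le2T/m$,
$$\sum_{i\in E}P_i(z_i)\le2(4K+9T/m)\le34T/m.$$

Let $\psi$ correspond to these $z_i$. Because $\mu_s=\frac14+\frac1{2m}\sum_ih(\mu_s,v_i)$, we have
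$$|\psi(p_s)-\mu_s|\le\frac1{2m}\sum_i|d_s(i,z_i)|.$$
Within a class, $d_s(i,z_i)$ is the same for all $i$ with $v_i>\mu_s$. If $j$ is the largest index of the class, there are at most $2m(v_j-\mu_s)_+$ such indices. They therefore contribute at most $(v_j-\mu_s)_+|d_s(j,z_j)|$. The smallest index similarly covers those with $v_i<\mu_s$. The single index with $v_i=\mu_s$ contributes at most $1/(4m)$. Summing over $s$ gives
$$\sum_s|\psi(p_s)-\mu_s|\le35T/m.$$

Finally, multiply the identity $p_s-\psi(p_s)=(p_s-y_s)+\xi_s+(\mu_s-\psi(p_s))$ by the sign of its left side and sum over $s$. By (1) and (E3),
$$\sum_s|p_s-\psi(p_s)|\le(2+2+35)T/m.$$
The triangle inequality gives $X_t\le74T/m$. ∎

### A.3 Proof of Lemma 7

Write $\zeta_t=y_t-\nu_t$. Let $\mathcal R$ be the kept rounds of one cell, of all groups below a given group, or of all groups above it. For $\theta\in Q$, let the sequence $a_s$ be either $h(q_s,\theta)$ or $h(\theta,q_s)$.

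Apply Lemma 1 to all these choices, with both signs and all dyadic $\eta\in[1/(2T),1]$. Except with probability $O(N^{-5})$,
$$\Big|\sum_{s\in\mathcal R}a_s\zeta_s\Big|\le\eta\sum_{s\in\mathcal R}a_s+\frac{2b}\eta\qquad\text{for every }\eta>0.\tag{8}$$
Values of $\eta$ outside $[1/T,1]$ are trivial. In particular, the left side is at most $3\sqrt{|\mathcal R|b}$. The bound is uniform in $\theta$, so we may substitute $\theta=q_t$.

**Part (b).** By (2), a pair $s\prec t$ contributes $(\nu_s-\nu_t+\zeta_s-\zeta_t)h(q_s,q_t)$. For each $t$, bound the sum of the $\zeta_s$ terms by (8) with parameter $\eta_t$. For each $s$, bound the sum of the $\zeta_t$ terms with parameter $\eta_s$. Since $0\le h\le1$, part (b) follows.

**Parts (c) and (d) for single-round blocks.** The forecaster misranks nothing inside such a group, so the contribution is minus the oracle's count. For any cells $I,J$, two applications of (8) give
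$$\sum_{s\in I,t\in J}(1-y_s)y_th(q_s,q_t)\ge\sum_{s\in I,t\in J}(1-\nu_s)\nu_th(q_s,q_t)-3n_J\sqrt{n_Ib}-3n_I\sqrt{n_Jb}.$$
All means in these left cells are below $0.01$.

For (c), take $I=J$ and use $\sum_{s,t}h(q_s,q_t)=n_J^2/2$. We have $\nu_t\ge r_Jw_J$ in an interior cell and $\nu_t=w_J$ in an end cell. For (d), add the inequalities for $(I,J)$ and $(J,I)$, noting that all the means are at least $w_J$.

**Part (c) for longer blocks.** Let $J=[a,a+w]$ have midpoint $\omega$, so that $H=a/(1000w)$ lies in $[1,1/w]$. Number its rounds $1,\dots,n$. Let $Y_t$ be the sum of $y_s-\omega$ in the current block before round $t$, so $|Y_t|<H$. Define
$$V_t=(y_t-\omega)^2+2Y_t(y_t-\omega).$$
Then $\sum_{t\le j}V_t$ is the sum of the squared block sums after $j$ rounds, including the unfinished block.

The conditional mean of $V_t$ is $\nu_t(1-\nu_t)+(\nu_t-\omega)^2+2Y_t(\nu_t-\omega)$, which lies in $[a/4,2a]$. Its centered part is $(1-2\omega+2Y_t)\zeta_t$, with coefficient at most $3H$ in magnitude. Lemma 1 gives
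$$\sum_{t\le j}V_t\ge ja/4-6H\sqrt{jb}$$
for all cells and all $j$, except with probability $T^2N^{-8}$. Each block sum $Z$ has $|Z|\le2H$. The blocks completed within $j$ rounds therefore satisfy
$$\sum|Z|\ge125jw-3\sqrt{jb}-H.\tag{9}$$

Let $D_J$ count misranked pairs inside $J$, and let $\bar x$ be a constant sequence. By (2),
$$D_J(\bar x)-D_J(p)=\frac12\sum_t\Big(\sum_{\text{blocks completed before }t}|Z|-(y_t-\omega)\rho_t\Big),$$
where $\rho_t$ is the number of rounds in those blocks, each counted with the sign of its block sum.

The coefficient $\rho_t$ is predictable and $|\rho_t|<t$. Lemma 1, with a union bound over cells and over $n$, gives $\sum_t(y_t-\omega)\rho_t\le wn^2/2+2n\sqrt{nb}$. Together with (9),
$$D_J(\bar x)-D_J(p)\ge31wn^2-O(n\sqrt{nb}+n/w).$$
For the oracle, (2) and (8) give
$$D_J(\bar x)-D_J(q)=\sum_{s,t}(y_s-\omega)\big(h(q_s,q_t)-\tfrac12\big)\le wn^2/4+3n\sqrt{nb}.$$
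Subtracting proves (c).

**Part (a).** Forecasts are constant on blocks and lie within $1/T$ of their group's location $\omega$. Hence $K_T\le1+\sum|Z|$, summed over all blocks, where $Z=\sum(y_s-\omega)$.

A discarded round has $Z=0$. A kept single-round block has $|Z|=|y_t-\omega|$, with conditional mean $O(w_t)$. In any other cell $\sum|Z|\le H+\sum_tV_t/H$, and $V_t/H$ has conditional mean $O(w_t)$. The centered parts of all these terms form one martingale with coefficients at most 3. By Lemma 1 it is $O(\sqrt{T\ln T})$, except with probability $T^{-8}$. This proves the calibration bound.

For the regret we sum over all $T$ rounds, using
$$S(x,y_t)-S(\nu_t,y_t)=\Gamma(x,\nu_t)+(\Delta(x)-\Delta(\nu_t))\zeta_t.$$
Apply Lemma 1 with $\eta=1/(4L_S)$ and use (3). Except with probability $2T^{-8}$,
$$\sum_{t=1}^T\big(S(\nu_t,y_t)-S(q_t,y_t)\big)\le4L_S\ln T$$
and
$$\sum_{t=1}^T\big(S(p_t,y_t)-S(\nu_t,y_t)\big)\le2L_S\sum_{t=1}^T(p_t-\nu_t)^2+4L_S\ln T.$$
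We have $|p_t-\nu_t|\le w_t+1/T$ in kept rounds and $|p_t-\nu_t|\le1/T$ in discarded rounds. Adding the two inequalities proves the regret bound. All the failure probabilities sum to less than $1/T$. ∎
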